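\documentclass[reqno]{amsart}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\Linf}{\L$_\infty$}
\newcommand{\size}[1]{\|#1\|}

\title[Stable consequence: linear length and few variables]
{Stable consequence in \L ukasiewicz logic:\\ linear length and few variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Stable Consequence problem asks whether sets $\Phi_1,\dots,\Phi_k$ of boolean formulas are jointly unsatisfiable no matter which $e_i$ formulas are deleted from each $\Phi_i$. Mundici and Picardi reduced an instance $I$ with $n$ variables to an instance of the consequence problem of infinite-valued \luk\ logic with $n$ variables and length $O(n|I|)$. We obtain length $O(|I|)$ with the same variables and no premise. We then reduce the number of variables to any $m$ with $16\le m\le n$, at length
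$$O\left(\tfrac mn\,2^{\,n/(m-2\log_2m-3)}\,|I|\right).$$
If also $m\ge\sqrt{n\log_2 n}$, the factor multiplying $|I|$ is $O(\frac mn2^{n/m})$. We prove that this worst-case factor is optimal, up to a constant, among reductions whose set of countermodels has at least one connected component for each boolean countermodel. These include all parsimonious reductions. The lower bound needs no complexity assumption.
\end{abstract}

\maketitle

\section{Foreword}

Boolean formulas are built from variables $X_1,X_2,\dots$ by the connectives $\neg,\wedge,\vee$. Mundici and Picardi \cite{mp} (see also \cite{mpj}) introduced the {\it Stable Consequence problem}:

\smallskip
\noindent INSTANCE: A list $I=(\Phi_1,\dots,\Phi_k;\,e_1,\dots,e_k)$, where $\Phi_i=\{\phi_{i1},\dots,\phi_{iu(i)}\}$ is a set of $u(i)$ boolean formulas and $e_i$ is an integer with $0\le e_i<u(i)$.

\smallskip
\noindent QUESTION: Is $\Phi'_1\cup\dots\cup\Phi'_k$ unsatisfiable for every choice of subsets $\Phi'_i\subseteq\Phi_i$ with $u(i)-e_i$ elements?

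\smallskip
When the answer is yes we call $I$ {\it stable}. Let $n$ be the number of variables of $I$, and $|I|$ its length, a variable being counted as one symbol. The main result of \cite{mp} (Theorem 5.2 and Corollary 5.3) reduces this problem to the consequence problem of infinite-valued \luk\ logic \Linf. The output is a premise and a conclusion in the same $n$ variables, of total length $O(n\cdot|I|)$.\footnote{In the conclusion displayed in \cite[Theorem 5.2]{mp}, the outer $\bigwedge_{i=1}^k$ should be $\bigvee_{i=1}^k$, as the instance $(\{X_1\},\{\neg X_1\};0,0)$ shows. We always refer to the reduction so corrected. Our proofs do not depend on it.}

In Section \ref{section:main} (Theorem \ref{theorem:main}) we improve both the length and the number of variables. Keeping the variables of $I$, we construct a formula of length $O(|I|)$ which is an \Linf-tautology iff $I$ is stable. Further, for every $m$ with $16\le m\le n$ we construct such a formula with only $m$ variables, of length
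\begin{equation}\label{equation:intro}
O\left(\frac mn\;2^{\,n/(m-2\log_2m-3)}\cdot|I|\right).
\end{equation}
Thus for fixed $\epsilon>0$, linear length is possible with $\epsilon n+16$ variables, and length $O(|I|^{1+\epsilon})$ with $O(1+n/\log|I|)$ variables. In both cases the reduction takes polynomial time (Corollary \ref{corollary:poly}).

The reduction of \cite{mp} is {\it parsimonious}: it preserves the number of countermodels. Ours becomes parsimonious when a suitable premise is added, within the same bounds. Corollary \ref{corollary:optimal} shows that every parsimonious reduction using $m\le n$ variables must multiply the length of some instance by $\Omega(\frac mn2^{n/m})$. The same holds for the wider class of {\it faithful} reductions of Definition \ref{definition:faithful}. This matches (\ref{equation:intro}) up to an absolute constant as soon as $m\ge\max(16,\sqrt{n\log_2n})$.

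The lower bound rests on Section \ref{section:convex}, where we show that the countermodels of a pair of \Linf-formulas with $L$ occurrences of $m$ variables form a union of at most $(1+L/m)^m$ convex sets. It also follows that non-consequence has certificates of $\lceil m\log_2(1+L/m)\rceil$ bits (Corollary \ref{corollary:algorithm}). This sharpens the coNP upper bound of \cite[Corollary 5.4]{mp}. The reductions are prepared in Sections \ref{section:transform} and \ref{section:codes}.

\smallskip
Polynomial time reductions of boolean logic to \Linf\ go back to Mundici \cite{mun87}. The use of \Linf\ to count satisfied formulas comes from \cite{mun99} and \cite{mp}. Hanikov\'a, Many\`a and Vidal \cite[Theorem 4.1]{hmv} extend it to many-valued maximum satisfiability, with a new variable for each formula. If new variables are allowed, linear length can also be reached through the usual boolean encodings of counters; our concern is to use no more variables than $I$ does, or fewer. To store many bits in one truth value we use repeated folding of an interval, a device well known for neural networks \cite{mpcb,tel}. Hardness results for networks with few real inputs are found in \cite{fghs}. Writing a piecewise linear function, gate by gate, as a difference of two convex functions is standard in tropical geometry \cite{gp,znl}.

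For comparison with Section \ref{section:convex}, the usual decomposition into polyhedra has $2^{O(L)}$ pieces \cite[Lemma 2.1]{jer}. Aguzzoli and Ciabattoni \cite{ac} (see also \cite{agu}) show that a non-tautology fails in a chain with at most $(L/m)^m+1$ truth values. Writing down such a valuation takes about $m^2\log_2(L/m)$ bits.

Background on \Linf\ can be found in \cite{cdm}, and on linear programming in \cite{sch}.

\section{Countermodels in infinite-valued \luk\ logic}

As in \cite{mp}, \Linf-formulas are written with the connectives $\neg,\oplus,\odot,\wedge,\vee$. A formula $\psi$ with variables among $X_1,\dots,X_m$ determines a continuous function $\widehat\psi\colon[0,1]^m\to[0,1]$. Here $\widehat{X_h}(x)=x_h$, the connectives $\wedge,\vee$ act as $\min,\max$, and
$$
\neg y=1-y,\qquad y\oplus z=\min(1,y+z),\qquad y\odot z=\max(0,y+z-1).
$$
We use the following abbreviations, where $d\ge1$ is an integer:
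$$
\begin{array}{lll}
\text{notation}&\text{stands for}&\text{associated function}\\[2pt]
\alpha\to\beta&\beta\oplus\neg\alpha&\min(1,1-\widehat\alpha+\widehat\beta)\\
\alpha\ominus\beta&\alpha\odot\neg\beta&\max(0,\widehat\alpha-\widehat\beta)\\
\alpha\leftrightarrow\beta&(\alpha\to\beta)\odot(\beta\to\alpha)&1-|\widehat\alpha-\widehat\beta|\\
d\centerdot\alpha&\alpha\oplus\dots\oplus\alpha\ \ (d\text{ times})&\min(1,d\,\widehat\alpha).
\end{array}
$$
We also use a familiar implicit definition (see \cite[\S4]{hmv}): for each integer $D\ge2$,
\begin{equation}\label{equation:unit}
\neg\tau\leftrightarrow((D-1)\centerdot\tau)\ \text{ has value 1 at $x$}
\quad\text{iff}\quad\widehat\tau(x)=1/D.
\end{equation}

The {\it size} $\size\psi$ is the number of occurrences of variables in $\psi$, with all abbreviations expanded. The size $\size I$ of an instance is the sum of the sizes of the $\phi_{ij}$. Size is at most length, and once double negations are cancelled, length is at most a constant multiple of size. So it is enough to prove our bounds for size.

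The set of {\it countermodels} of a pair $(\theta,\phi)$ is
$$
C(\theta,\phi)=\{x\in[0,1]^m\mid\widehat\theta(x)=1,\ \widehat\phi(x)<1\}.
$$
When it is empty, $\phi$ is an \Linf-{\it consequence} of $\theta$, in symbols $\theta\vdash\phi$. We allow the empty premise $\top$, of size $0$ and constant value $1$. Thus $\top\vdash\phi$ means that $\phi$ is a {\it tautology}.

We assume throughout that the variables occurring in $I$ are exactly $X_1,\dots,X_n$. We let $N_h\ge1$ be the number of occurrences of $X_h$ in $I$, and $u=\max_iu(i)$. Then
\begin{equation}\label{equation:trivial}
n\le\sum_{h=1}^nN_h=\size I,\qquad u\le\sum_{i=1}^ku(i)\le\size I.
\end{equation}
For $w\in\{0,1\}^n$, let $\psi(w)\in\{0,1\}$ be the value of the boolean formula $\psi$ at $w$, and put $\nu_i(w)=\sum_j\phi_{ij}(w)$. We call $w$ a {\it countermodel} of $I$ if
$$
\nu_i(w)\ge u(i)-e_i\quad\text{for all }i=1,\dots,k.
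$$
Let $\#I$ be the number of countermodels of $I$. Clearly $I$ is stable iff $\#I=0$.

\begin{definition}\label{definition:faithful}
A {\it translation} of $I$ is a pair $(\theta,\phi)$ such that $\theta\vdash\phi$ iff $I$ is stable. Its size is $\size\theta+\size\phi$. It is {\it parsimonious} if $C(\theta,\phi)$ has exactly $\#I$ points, and {\it faithful} if $C(\theta,\phi)$ has at least $\#I$ connected components. A reduction is parsimonious, or faithful, if all its outputs are.
\end{definition}

Every parsimonious translation is faithful. So is every translation admitting a continuous map of $C(\theta,\phi)$ onto the set of countermodels of $I$.

\section{The convex functions associated to an \Linf-formula}
\label{section:convex}

For a vector $K=(K_1,\dots,K_m)$ of integers $\ge0$, let
$$
B(K)=\{0,\dots,K_1\}\times\dots\times\{0,\dots,K_m\}.
$$
Let $\mathcal T(K)$ be the set of functions on $[0,1]^m$ which are the maximum of finitely many affine functions $x\mapsto\sigma\cdot x+z$, with $\sigma\in B(K)$ and $z\in\mathbb Z$. All these functions are convex. For a formula $\psi$, let $K(\psi)$ be the vector whose $h$th entry is the number of occurrences of $X_h$ in $\psi$.

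\begin{proposition}\label{proposition:difference}
For every \Linf-formula $\psi$ there are $p_\psi,q_\psi\in\mathcal T(K(\psi))$ with $\widehat\psi=p_\psi-q_\psi$. A circuit computing $p_\psi$ and $q_\psi$ from $0,1,x_1,\dots,x_m$, with gates $+$ and $\max$, can be constructed in polynomial time.
\end{proposition}

\begin{proof}
We argue by induction on $\psi$. Given pairs $(p,q)$ for $\alpha$ and $(p',q')$ for $\beta$, use the following table:
$$
\begin{array}{c|c|c}
\psi&p_\psi&q_\psi\\ \hline
X_h&x_h&0\\
\neg\alpha&q+1&p\\
\alpha\oplus\beta&p+p'+1&\max(p+p',\,q+q'+1)\\
\alpha\odot\beta&\max(p+p',\,q+q'+1)&q+q'+1\\
\alpha\vee\beta&\max(p+q',\,p'+q)&q+q'\\
\alpha\wedge\beta&p+p'&\max(p+q',\,p'+q)
\end{array}
$$
In each row, subtraction gives $\widehat\psi$. The set $\mathcal T(K)$ is closed under $\max$ and under addition of integers. Further, $\mathcal T(K)+\mathcal T(K')\subseteq\mathcal T(K+K')$, because addition distributes over $\max$. Every sum in the last four rows contains exactly one of $p,q$ and exactly one of $p',q'$. Hence all entries of these rows lie in $\mathcal T(K(\alpha)+K(\beta))$. Finally, each connective adds a bounded number of gates.
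\end{proof}

For the empty premise we put $p_\top=1$, $q_\top=0$ and $K(\top)=0$.

\begin{proposition}\label{proposition:convex}
Let $\theta,\phi$ have their variables among $X_1,\dots,X_m$. Put $K=K(\theta)+K(\phi)$ and $L=\size\theta+\size\phi$. Then there are convex sets $C_\sigma$, $\sigma\in B(K)$, with the following properties:
\begin{itemize}
\item[(i)] $C(\theta,\phi)=\bigcup_\sigma C_\sigma$, and the number of indices $\sigma$ is at most $(1+L/m)^m$.
\item[(ii)] Given $\theta,\phi,\sigma$, one can decide in polynomial time whether $C_\sigma$ is empty.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let
$$
f=p_\theta+q_\phi,\qquad f_1=q_\theta+q_\phi,\qquad f_2=p_\theta+p_\phi.
$$
These functions lie in $\mathcal T(K)$, and $\widehat\theta=f-f_1$, $\widehat\phi=f_2-f$. Therefore
\begin{equation}\label{equation:counter}
x\in C(\theta,\phi)\quad\text{iff}\quad f_1(x)+1\le f(x)\ \text{ and }\ f_2(x)-1<f(x).
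\end{equation}
For $\sigma\in B(K)$, let $\mu_\sigma$ be the minimum of $f(x)-\sigma\cdot x$ over $[0,1]^m$. The affine function $l_\sigma(x)=\sigma\cdot x+\mu_\sigma$ satisfies $l_\sigma\le f$. Put
$$
C_\sigma=\{x\in[0,1]^m\mid f_1(x)+1\le l_\sigma(x),\ \ f_2(x)-1<l_\sigma(x)\}.
$$
This set is convex because $f_1$ and $f_2$ are convex. By (\ref{equation:counter}) it is contained in $C(\theta,\phi)$.

Conversely, let $x\in C(\theta,\phi)$. Since $f\in\mathcal T(K)$, there are $\sigma\in B(K)$ and $z$ such that $\sigma\cdot y+z\le f(y)$ for all $y\in[0,1]^m$, with equality at $y=x$. Then $\mu_\sigma=z$ and $l_\sigma(x)=f(x)$, whence $x\in C_\sigma$ by (\ref{equation:counter}).

The number of indices is $\prod_h(1+K_h)$. Since $\sum_hK_h=L$, the inequality of arithmetic and geometric means bounds it by $(1+L/m)^m$.

\smallskip
(ii) Proposition \ref{proposition:difference} yields a circuit for $f,f_1,f_2$. Take unknowns $x\in[0,1]^m$ for its inputs and a further unknown $z$ for each gate. If the gate has arguments $z',z''$, impose $z\ge z'+z''$ when it is a sum, and impose $z\ge z'$ and $z\ge z''$ when it is a maximum. For fixed $x$, the true values of the gates solve this system, and by induction every solution dominates them.

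Let $z_0,z_1,z_2$ be the unknowns for $f,f_1,f_2$. Then $\mu_\sigma$ is the minimum of $z_0-\sigma\cdot x$ over the system. Having computed this rational number, add an unknown $\delta$ and the constraints
$$
z_1+1\le l_\sigma(x),\qquad z_2-1+\delta\le l_\sigma(x),\qquad\delta\le1.
$$
The set $C_\sigma$ is nonempty iff the new system is solvable and the maximum of $\delta$ is positive. Both linear programs have polynomial bit length, and rational linear programs are solvable in polynomial time \cite{sch}.
\end{proof}

\section{The $*$-transform of a boolean formula}
\label{section:transform}

We represent a boolean variable by a comparison between two \Linf-formulas. Satisfied formulas will be counted in multiples of a small truth value $t$.

\begin{definition}\label{definition:code}
A {\it code} for $I$ in $m$ variables is a list of \Linf-formulas
$$
\theta,\ \tau,\ \alpha_1,\beta_1,\dots,\alpha_n,\beta_n
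$$
in $X_1,\dots,X_m$ such that, for some real $t$ with $0<t\le1/(u+1)$, the following holds. The set $\widehat\theta^{-1}(1)$ consists of points $x^w$, one for each $w\in\{0,1\}^n$, and for all $w$ and $h$,
$$
\widehat\tau(x^w)=t,\qquad
\widehat{\alpha_h}(x^w)-\widehat{\beta_h}(x^w)\
\begin{cases}\ \ge t&\text{if }w_h=1,\\ \ \le-t&\text{if }w_h=0.\end{cases}
$$
The {\it weight} of the code is $W=\sum_{h=1}^nN_h(\size{\alpha_h}+\size{\beta_h})$.
\end{definition}

Fix a code for the rest of this section. For an arbitrary $x\in[0,1]^m$, let $\pi(x)\in\{0,1\}^n$ have $h$th coordinate $1$ iff $\widehat{\alpha_h}(x)>\widehat{\beta_h}(x)$. In particular, $\pi(x^w)=w$.

\begin{definition}
Let $\psi(X_1,\dots,X_n)$ be a boolean formula. Write it in negation normal form; this does not change the number of occurrences of any variable. Simultaneously replace each positive literal $X_h$ by $\alpha_h\ominus\beta_h$ and each negative literal $\neg X_h$ by $\beta_h\ominus\alpha_h$, and call the result $\psi^\circ$. The {\it $*$-transform} of $\psi$ is $\psi^*=\tau\wedge\psi^\circ$.
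\end{definition}

\begin{proposition}\label{proposition:transform}
For every boolean formula $\psi(X_1,\dots,X_n)$ we have:
\begin{itemize}
\item[(i)] $\widehat{\psi^*}(x)\le\widehat\tau(x)\cdot\psi(\pi(x))$ for all $x\in[0,1]^m$;
\item[(ii)] $\widehat{\psi^*}(x^w)=t\cdot\psi(w)$ for all $w\in\{0,1\}^n$.
\end{itemize}
\end{proposition}

\begin{proof}
We claim that $\psi(\pi(x))=0$ implies $\widehat{\psi^\circ}(x)=0$, and that $\psi(w)=1$ implies $\widehat{\psi^\circ}(x^w)\ge t$. For literals, the first implication follows from the definition of $\pi$ and the second from Definition \ref{definition:code}. Both are preserved by $\wedge$ and $\vee$, which act as $\min$ and $\max$ in both logics. Taking the minimum with $\widehat\tau$ gives (i) and (ii).
\end{proof}

Inequality (i) holds on the whole cube, whether or not $\theta$ is satisfied. This is why the premise can be dropped in the next result.

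\begin{proposition}\label{proposition:count}
Let $\phi$ be the formula
\begin{equation}\label{equation:phi}
\bigvee_{i=1}^k\left(\Bigl(\tau\oplus\bigoplus_{j=1}^{u(i)}\phi_{ij}^*\Bigr)\to\bigl((u(i)-e_i)\centerdot\tau\bigr)\right)
\ \vee\ \bigvee_{h=1}^n(\alpha_h\leftrightarrow\beta_h).
\end{equation}
\begin{itemize}
\item[(i)] If $\widehat\phi(x)<1$, then $\pi(x)$ is a countermodel of $I$, and $\pi$ is constant on a neighborhood of $x$.
\item[(ii)] If $w$ is a countermodel of $I$, then $\widehat\phi(x^w)<1$.
\item[(iii)] $\size\phi\le3W+3\size\tau\cdot\size I$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Every disjunct of (\ref{equation:phi}) has value $<1$ at $x$. Put $y=\widehat\tau(x)$ and $w=\pi(x)$. By Proposition \ref{proposition:transform}(i), for each $i$,
$$
\min\bigl(1,(u(i)-e_i)\,y\bigr)<\min\bigl(1,(1+\nu_i(w))\,y\bigr).
$$
Since $y\ge0$, this forces $u(i)-e_i<1+\nu_i(w)$. Both sides are integers, so $w$ is a countermodel of $I$. The last $n$ disjuncts give $\widehat{\alpha_h}(x)\ne\widehat{\beta_h}(x)$ for all $h$. By continuity, $\pi$ is constant near $x$.

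\smallskip
(ii) We use Proposition \ref{proposition:transform}(ii) and the inequality $(u+1)t\le1$. At $x^w$, the antecedent of the $i$th implication has value $(1+\nu_i(w))t$, and its consequent has the strictly smaller value $(u(i)-e_i)t$. Each of the last $n$ disjuncts has value at most $1-t$.

\smallskip
(iii) The formulas $\phi_{ij}^\circ$ have total size $W$. The last $n$ disjuncts have total size at most $2W$, because $N_h\ge1$. What remains is at most $\sum_i(2u(i)+1)\le3\size I$ copies of $\tau$.
\end{proof}

\section{Two codes}
\label{section:codes}

The first code gives each variable one of the values $t$, $1-t$, as in \cite[Proposition 3.2]{mp}. The saving comes from defining $t$ only once.

\begin{proposition}\label{proposition:plain}
Every instance $I$ has a code in its own $n$ variables with $\size\tau=2$, $W=2\size I$ and $\size\theta\le12\size I$.
\end{proposition}

\begin{proof}
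Put $\tau=X_1\wedge\neg X_1$, $\alpha_h=X_h$, $\beta_h=\neg X_h$, $t=1/(u+2)$, and
$$
\theta=\bigl(\neg\tau\leftrightarrow((u+1)\centerdot\tau)\bigr)\wedge\bigwedge_{h=2}^n\bigl(\tau\leftrightarrow(X_h\wedge\neg X_h)\bigr).
$$
By (\ref{equation:unit}), $\widehat\theta^{-1}(1)=\{t,1-t\}^n$. Let $x^w$ have $h$th coordinate $1-t$ if $w_h=1$, and $t$ otherwise. Since $t\le1/3$, we have $1-2t\ge t$, so Definition \ref{definition:code} is satisfied. Finally, $\size\theta=4(u+2)+8(n-1)\le12\size I$ by (\ref{equation:trivial}).
\end{proof}

The second code stores several bits in one variable, and reads them by folding an interval repeatedly at its midpoint.

\begin{proposition}\label{proposition:fold}
Let $1\le d\le b$ be integers, let $0<t\le2^{-b-1}$, and put $c_j=2^{b+1-j}t$ for $j=1,\dots,b+1$. For $y_1\in[0,1]$ define $y_{j+1}=|y_j-c_j|$, $j=1,\dots,d$. Then the equation $y_{d+1}=c_{d+1}$ has exactly $2^d$ solutions $y_1$. Each of them satisfies $|y_j-c_j|\ge t$ for $j=1,\dots,d$, and each pattern of signs of $y_1-c_1,\dots,y_d-c_d$ occurs for exactly one of them.
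\end{proposition}

\begin{proof}
Every solution satisfies
\begin{equation}\label{equation:back}
y_{d+1}=c_{d+1},\qquad y_j=c_j+\varepsilon_jy_{j+1}\quad(j=d,\dots,1)
\end{equation}
for some $\varepsilon\in\{-1,1\}^d$. Conversely, fix $\varepsilon$ and define the $y_j$ by (\ref{equation:back}). We claim that $t\le y_j\le2c_j-t$. This holds for $j=d+1$ because $c_{d+1}\ge t$. If it holds for $j+1$, then $t\le y_{j+1}\le c_j-t$, and so it holds for $j$.

In particular, $0\le y_1\le2c_1\le1$ and $|y_j-c_j|=y_{j+1}\ge t$. So $y_1$ is a solution, and its pattern of signs is $\varepsilon$.
\end{proof}

The midpoints $c_j$ must themselves be written as formulas. Each fold doubles all earlier occurrences, so writing every $c_j$ as a multiple of one variable would cost about $4^b$ occurrences. Giving each $c_j$ its own variable would cost $b$ variables. We give variables only to a geometric progression of indices $j$.

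\begin{proposition}\label{proposition:folded}
Let $g,r$ be integers with $1\le g\le n$ and $r\ge0$. Put
$$
m=g+r+1,\qquad b=\lceil n/g\rceil,\qquad A=2^{\,b+\lfloor(2/3)^r(b+1)\rfloor},\qquad M=\frac mn\,A\,\size I.
$$
Then $M\ge\size I$, and $I$ has a code in $m$ variables with $\size\tau=1$, $W\le7M$ and $\size\theta\le20M$.
\end{proposition}

\begin{proof}
From $mA\ge gb\ge n$ and (\ref{equation:trivial}) we get $M\ge\size I$ and $M\ge mA$.

\smallskip
\noindent{\it Construction.}
Renumber the boolean variables so that $N_1\ge\dots\ge N_n$. Each $h=1,\dots,n$ can be uniquely written as
\begin{equation}\label{equation:index}
h=(j-1)g+v,\qquad1\le v\le g,\quad j=\lceil h/g\rceil\le b.
\end{equation}
For fixed $v$, the index $j$ runs over $1,\dots,b_v$, for some $1\le b_v\le b$. We have $\sum_vb_v=n$.

Call the $m$ variables of the code $Y_1,\dots,Y_g,Z_0,\dots,Z_r$. Let
$$
a_s=\lfloor(2/3)^s(b+1)\rfloor\qquad(s=0,\dots,r).
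$$
For $j=1,\dots,b+1$, let $s(j)$ be the largest $s\le r$ with $a_s\ge j$. It exists because $a_0=b+1$. Put
$$
\gamma_j=2^{\,a_{s(j)}-j}\centerdot Z_{s(j)}.
$$
For $v=1,\dots,g$ and $j=1,\dots,b$, put
$$
\eta_{v,1}=Y_v,\qquad\eta_{v,j+1}=\neg(\eta_{v,j}\leftrightarrow\gamma_j).
$$
Let $\tau=Z_0$. For $h$ as in (\ref{equation:index}), let $\alpha_h=\eta_{v,j}$ and $\beta_h=\gamma_j$. Finally, let $D=\max(u+1,2^{b+1})$ and $t=1/D$, and let $\theta$ be the $\wedge$-conjunction of the $m$ formulas
\begin{align}
&\neg Z_0\leftrightarrow((D-1)\centerdot Z_0),\label{equation:t1}\\
&Z_s\leftrightarrow(2^{\,b+1-a_s}\centerdot Z_0)&&(s=1,\dots,r),\label{equation:t2}\\
&\eta_{v,b_v+1}\leftrightarrow\gamma_{b_v+1}&&(v=1,\dots,g).\label{equation:t3}
\end{align}

\smallskip
\noindent{\it This is a code.}
Since $2^{b+1}t\le1$, formulas (\ref{equation:t1}) and (\ref{equation:t2}) have value $1$ iff $Z_s$ has value $2^{b+1-a_s}t$ for all $s=0,\dots,r$. In that case $\gamma_j$ has the value $c_j$ of Proposition \ref{proposition:fold}. Moreover, if $Y_v$ has value $y_1$, then $\eta_{v,j}$ has value $y_j$.

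Apply that proposition with $d=b_v$. The $v$th formula (\ref{equation:t3}) leaves exactly one value of $Y_v$ for each pattern of signs of the $b_v$ differences $\widehat{\eta_{v,j}}-\widehat{\gamma_j}$, and these differences have absolute value at least $t$. The values of $Y_1,\dots,Y_g$ can be chosen independently. So Definition \ref{definition:code} is satisfied.

\smallskip
\noindent{\it The size of $\eta_{v,j}$.}
From $\size{\eta_{v,j+1}}=2(\size{\eta_{v,j}}+\size{\gamma_j})$ we obtain
$$
\size{\eta_{v,j+1}}=2^j\Bigl(1+2\sum_{d=1}^j2^{\,a_{s(d)}-2d}\Bigr).
$$
Suppose $s=s(d)<r$. Then $a_{s+1}<d$, and since $d$ is an integer, $(2/3)^{s+1}(b+1)<d$. Hence $a_s<3d/2$, and the $d$th summand is at most $2^{-d/2}$. If $s(d)=r$, the summand is $2^{a_r}4^{-d}$. So the sum is at most $1/(\sqrt2-1)+2^{a_r}/3<3\cdot2^{a_r}$, and
\begin{equation}\label{equation:eta}
\size{\eta_{v,j+1}}\le7\cdot2^{\,a_r+j}\le7A\qquad(j=1,\dots,b).
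\end{equation}

\smallskip
\noindent{\it The weight.}
For $h$ as in (\ref{equation:index}),
$$
\size{\alpha_h}+\size{\beta_h}=\tfrac12\size{\eta_{v,j+1}}\le7\cdot2^{a_r}\cdot2^{\lceil h/g\rceil-1}.
$$
This bound is nondecreasing in $h$, while $N_h$ is nonincreasing. By Chebyshev's sum inequality,
$$
W\le7\cdot2^{a_r}\cdot\frac1n\Bigl(\sum_{h=1}^nN_h\Bigr)\Bigl(\sum_{h=1}^n2^{\lceil h/g\rceil-1}\Bigr)
\le7\cdot2^{a_r}\cdot\frac{\size I}n\cdot g\,2^b\le7M.
$$

\smallskip
\noindent{\it The size of $\theta$.}
Formula (\ref{equation:t1}) has size $2D\le4\size I+4A$. Each formula (\ref{equation:t2}) has size at most $2(1+2^{b+1})\le5A$. By (\ref{equation:eta}) and $\size{\gamma_j}\le2^b$, each formula (\ref{equation:t3}) has size at most $16A$. Therefore $\size\theta\le4\size I+16mA\le20M$.
\end{proof}

\section{Main results}
\label{section:main}

For an integer $m\ge16$ we write
$$
m^-=m-2\log_2m-3.
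$$
The difference $m^--m/4$ is positive at $m=16$ and increases from there on. Hence
\begin{equation}\label{equation:quarter}
m^-\ge m/4.
\end{equation}

\begin{theorem}\label{theorem:main}
Let $I$ be an instance of the Stable Consequence problem with $n$ variables, and let $m$ be an integer such that $m=n$ or $16\le m<n$. In time polynomial in $|I|$ and $2^{n/m}$ one can construct \Linf-formulas $\theta,\phi$ in the variables $X_1,\dots,X_m$, with
$$
\size\theta+\size\phi\le
\begin{cases}
24\,\size I&\text{if }m=n,\\[4pt]
100\,\dfrac mn\,2^{\,n/m^-}\,\size I&\text{if }16\le m<n,
\end{cases}
$$
for which the following conditions are equivalent:
\begin{itemize}
\item[(i)] $I$ is stable.
\item[(ii)] $\phi$ is an \Linf-tautology.
\item[(iii)] $\theta\vdash\phi$.
\end{itemize}
Moreover, the translation $(\theta,\phi)$ is parsimonious, and the translation $(\top,\phi)$ is faithful.
\end{theorem}

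\begin{proof}
Take any code for $I$, and let $\phi$ be the formula (\ref{equation:phi}). Then (i)$\Rightarrow$(ii) follows from Proposition \ref{proposition:count}(i), (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) follows from Proposition \ref{proposition:count}(ii).

By the same proposition, $C(\theta,\phi)$ consists of the points $x^w$ with $w$ a countermodel of $I$. So $(\theta,\phi)$ is parsimonious. Also, $\pi$ is a locally constant map of $C(\top,\phi)$ onto the set of countermodels of $I$. So $(\top,\phi)$ is faithful.

It remains to choose the code. If $m=n$, we use Proposition \ref{proposition:plain}. Then $\size\theta\le12\size I$, and Proposition \ref{proposition:count}(iii) gives $\size\phi\le12\size I$.

If $16\le m<n$, we use Proposition \ref{proposition:folded} with
$$
r=\lceil2\log_2m\rceil,\qquad g=m-r-1.
$$
Note that $g-1>m^->0$ and $g<n$. By Proposition \ref{proposition:count}(iii),
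$$
\size\theta+\size\phi\le20M+21M+3\size I\le44\,\frac mn\,A\,\size I.
$$
We have $(2/3)^r\le(4/9)^{\log_2m}\le1/m$ and $b\le n/g+1$. Since $g<m$, it follows that
$$
\log_2A\le b+\frac{b+1}m\le\frac ng\Bigl(1+\frac1m\Bigr)+1+\frac2m
\le\frac n{g-1}+\frac98\le\frac n{m^-}+\frac98.
$$
As $44\cdot2^{9/8}<100$, the size bound is proved.

In both cases the formulas are given explicitly, and can be written in time polynomial in $|I|$ and their size. By (\ref{equation:quarter}), their size is at most $100\cdot2^{4n/m}\size I$.
\end{proof}

When $m=n$, each variable $X_h$ with $h\ge2$ occurs $2N_h+8\le10N_h$ times in $(\theta,\phi)$. So in this case the length remains linear if variables are spelled with strokes, as in \cite{mp}, and every stroke is counted.

\begin{corollary}\label{corollary:poly}
Fix $\epsilon>0$. For each of the following pairs of bounds there is a faithful polynomial time reduction of the Stable Consequence problem to the \Linf-tautology problem, and a parsimonious one to the \Linf-consequence problem:
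\begin{itemize}
\item[(i)] at most $\min(n,\epsilon n+16)$ variables, and length $O(|I|)$;
\item[(ii)] $O(1+n/\log|I|)$ variables, and length $O(|I|^{1+\epsilon})$.
\end{itemize}
The implied constants depend only on $\epsilon$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{theorem:main} with $m=\min(n,\max(16,\lceil z\rceil))$, where $z=\epsilon n$ for (i) and $z=4n/(\epsilon\log_2|I|)$ for (ii). If $m=n$, the length is linear. Otherwise $2^{n/m^-}\le2^{4n/z}$ by (\ref{equation:quarter}). The latter number is $2^{4/\epsilon}$ in case (i), and $|I|^\epsilon$ in case (ii).
\end{proof}

We now turn to optimality. For $1\le m\le n$, let $\Lambda(n,m)$ be the infimum of all $\lambda$ such that every instance $I$ with $n$ variables has a faithful translation with at most $m$ variables and size at most $\lambda\size I$. No bound is placed on the time needed to find the translation.

\begin{corollary}\label{corollary:optimal}
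\mbox{}
\begin{itemize}
\item[(i)] Every faithful translation of $I$ with at most $m$ variables has size at least $m\bigl((\#I)^{1/m}-1\bigr)$.
\item[(ii)] For all $1\le m\le n$ we have $\Lambda(n,m)\ge\frac14\cdot\frac mn\,2^{n/m}$.
\item[(iii)] For $\max(16,\sqrt{n\log_2n})\le m\le n$ we have, with absolute implied constants,
$$
\Lambda(n,m)=\Theta\left(\frac mn\,2^{\,n/m}\right).
$$
The same estimate holds if only parsimonious translations are admitted, or only faithful translations with empty premise.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $L$ be the size of the translation. Convex sets are connected, so Proposition \ref{proposition:convex}(i) gives $\#I\le(1+L/m)^m$.

\smallskip
(ii) Let $I=(\{\neg X_1\vee X_1\vee X_2\vee\dots\vee X_n\};\,0)$. Then $\#I=2^n$ and $\size I=n+1\le2n$. By (i), a faithful translation of $I$ with at most $m$ variables has size at least
$$
m(2^{n/m}-1)\ge\frac m2\,2^{n/m}\ge\frac14\cdot\frac mn\,2^{n/m}\,\size I.
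$$

(iii) For $m\ge16$ we have $2\log_2m+3\le\frac{11}4\log_2m$. Hence by (\ref{equation:quarter}),
$$
\frac n{m^-}-\frac nm=\frac{n\,(2\log_2m+3)}{m\cdot m^-}\le\frac{11\,n\log_2m}{m^2}\le11.
$$
So Theorem \ref{theorem:main} gives the upper bound, for both kinds of translation. The lower bound is (ii).
\end{proof}

\begin{corollary}\label{corollary:algorithm}
Let the pair $(\theta,\phi)$ have $m$ variables and size $L$. If $\theta\nvdash\phi$, this fact has a certificate of $\lceil m\log_2(1+L/m)\rceil$ bits, verifiable in polynomial time. Whether $\theta\vdash\phi$ can be decided in polynomial space and in time $(1+L/m)^m$ times a polynomial in the length of the pair.
\end{corollary}

\begin{proof}
We use Proposition \ref{proposition:convex}. A certificate is the position, in the lexicographic order of $B(K)$, of an index $\sigma$ with $C_\sigma\ne\emptyset$. The decision procedure tests all indices in turn.
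\end{proof}

\section{Concluding remarks}

Suppose we wish to know whether $\omega$ follows from reliable premises $\Delta$ and doubtful premises $\nabla$, whichever $e<{\rm card}(\nabla)$ members of $\nabla$ are withdrawn. As observed in \cite{mp}, this is the instance $I=(\Delta\cup\{\neg\omega\},\nabla;\,0,e)$. Theorem \ref{theorem:main} expresses the question by one \Linf-formula of linear length, whatever the value of $e$. If we allow the length $O(n\cdot|I|)$ of \cite{mp}, then for large $n$ it is enough to use $\lceil n/\log_2n\rceil$ variables. By Corollary \ref{corollary:optimal}(ii), every faithful reduction of the Stable Consequence problem with that length needs $(1-o(1))\,n/\log_2n$ variables.

Corollary \ref{corollary:optimal} concerns the worst-case ratio between output size and input size. It does not exclude shorter translations of particular instances. For $16\le m<\sqrt{n\log_2n}$, the exponents $n/m$ and $n/m^-$ in our two bounds differ by a factor $1+O(\log m/m)$, and we have not determined $\Lambda(n,m)$ up to a constant.

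A lower bound for all polynomial time reductions, faithful or not, would imply ${\rm P}\ne{\rm NP}$: if ${\rm P}={\rm NP}$, a reduction can solve the instance and output one of two fixed formulas. Corollary \ref{corollary:algorithm} does give a conditional bound. Suppose some polynomial time reduction uses at most $m(n)$ variables. Applying it to $(\{\psi\};0)$, we decide the satisfiability of a boolean formula $\psi$ with $n$ variables in time $|\psi|^{O(m(n))}$. The Satisfiability Hypothesis of Stearns and Hunt \cite{sh} states that for no $\delta>0$ is CNF satisfiability decidable in time $O(2^{\ell^{1-\delta}})$ on inputs of length $\ell$. It therefore excludes $m(n)=O(n^{1-\epsilon})$ for every $\epsilon>0$. We avoid the stronger Exponential Time Hypothesis in view of its recently announced refutation; see \cite{mit}.

\end{document}
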